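# One Bit of Information, a Nearly Linear Cache: Limits of Training for KV Compressibility

Claude

*Autonomous unpublished manuscript*

## Abstract

How far a transformer's key–value (KV) cache can be compressed depends on how the model implements its function. Gelberg et al. showed that every function has an implementation whose cache compresses to one slot, provided the model may be arbitrarily large. This suggests that training could always shrink the cache to the information the context carries about future outputs. We prove that it cannot. We construct a constant-depth transformer of size polylog $N$ whose behavior after an $N$-token dialogue is determined by **one bit**, with overwhelming probability and for every user. Yet every transformer of size $N^{o(1)}$, whatever its weights and compression policy, needs $N^{1-o(1)}$ slots to reproduce even 51% of its answers. The bound is unconditional and nearly optimal. For worst-case contexts we prove an equivalence: constant-depth fixed-point transformers can always be made compressible to their information content, at polynomial cost in size, if and only if $\mathsf{NEXP}\subseteq\mathsf{TC}^0$.

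## 1 Introduction

A transformer keeps a key and a value for each token it has read. Compression methods replace these pairs by a shorter list, which may be synthetic [1, 2]. Theory has identified two obstacles to doing so.

The first lies in the representation: a given attention head may have no short approximation [3]. Gelberg, Eitan, Bronstein, Gal and Maron [4] showed that this obstacle can be removed by changing the model while keeping its function, and they proposed a training method with that aim.

The second lies in the task. If later outputs depend on many bits of the context, any summary must retain them [5]. Tirmazi et al. [6] proved that this obstacle, measured by one-way communication complexity, is the only one when the reader of the summary is unrestricted.

Both positive results leave the cost of the reader out of the account. The one-slot construction of [4] may need width proportional to the context window, and it uses feedforward networks of unrestricted size. The authors of [6, §4.3] point out that a language model might not attain their bound.

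**This work.** We ask whether information remains the only obstacle when the retrained model must stay small. It does not, and the gap is almost as large as possible. A small model can *check* a table that it can neither store nor compute. Once it has accepted the only valid table, one bit describes what it knows. It still needs the whole table to answer questions.

**Contributions.**

1. We give an unconditional separation, one bit against $N/\mathrm{polylog}\,N$ slots, that holds across all polylogarithmic-size implementations (Theorem 3.1).
2. We show that an efficient version of the one-slot theorem of [4] is equivalent to $\mathsf{NEXP}\subseteq\mathsf{TC}^0$ (Theorem 3.4).
3. We obtain a weaker unconditional separation from a single prompt followed by the model's own reasoning (Theorem 4.1).
4. Under a derandomization assumption, we extend the nearly linear bound to models much larger than the context (Theorem 4.2).

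## 2 Compression Across Implementations: Problem Formulation

Tokens are bits and the context window is $N$. Transformers are causal, with softmax heads, ReLU feedforward networks and a scalar output. Positions enter through their binary digits. A transformer has **size** $S\ge\log N$ if it has at most $S$ parameters, each of magnitude at most $2^S$. Arithmetic is either *exact*, over the reals, or *rounded*, in fixed point. All lower bounds hold for both. Appendix A.1 gives the details.

An **$r$-slot cache** $\mathcal C$ gives each head at most $r\le N$ key–value pairs, with real entries of magnitude at most $2^S$. We write $\mathsf M_{\mathcal C}(b)$ for the output when the suffix $b$ attends to $\mathcal C$ in place of the context. Suffix tokens keep their original positions. The following definition adapts that of [4].

**Definition 2.1.** A transformer $\mathsf M$ *computes* $f$ if $|\mathsf M(x)-f(x)|\le 1/10$ for all $x$ of length at most $N$. It is *$r$-compressible at length $n$* if every context $a\in\{0,1\}^n$ has an $r$-slot cache $\mathcal C$ with
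$$|\mathsf M_{\mathcal C}(b)-\mathsf M(ab)|\le 1/4\qquad\text{whenever }1\le |b|\le N-n .$$

The cache may depend on the context in any way, and the cost of finding it is ignored.

**Definition 2.2.** The *continuation function* of a context $a$ is $f_a(b)=f(ab)$, for nonempty $b$. The *information* of $f$ at length $n$ is
$$I_f(n)=\big\lceil\log_2\#\{f_a: a\in\{0,1\}^n\}\big\rceil .$$

This is the one-way communication complexity of $f$. We identify a table $y\in\{0,1\}^{2^k}$ with the continuation function that returns $y_b$ on $b\in\{0,1\}^k$ and $0$ on shorter suffixes.

In deployment, part of the context is sampled by the model itself.

**Definition 2.3.** A *schedule* assigns each of the first $n$ positions to the user or to the model. In a *dialogue*, the model fills its positions by emitting $1$ with probability equal to its output on the history. The *user* fills the others by an arbitrary function of the history.

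The user knows the weights and has unlimited computing power.

## 3 Motivation and Main Results

> *Can every small transformer be replaced by another small transformer whose cache is about as small as the information it needs?*

Our main theorem says no. It is proved in Appendix A.3.

**Theorem 3.1.** There are constants $L$ and $C$ with the following property. For every large $N$ there exist $k\le\log N$, a transformer $\mathsf M$ of depth $L$ and size $\log^C N$, a schedule on $n=N-k$ positions, and a table $g\in\{0,1\}^{2^k}$ such that:

1. **(One bit suffices.)** For every user, the dialogue $a$ satisfies $\mathsf M_a\in\{g,0\}$ with probability at least $1-N^{-(\log N)/4}$. Some user obtains $\mathsf M_a=g$ with at least that probability.
2. **(No implementation compresses.)** Suppose a transformer of size $S$ and any depth, equipped with some $r$-slot cache, is within $2/5$ of $g_b$ on at least 51% of the suffixes $b\in\{0,1\}^k$. Then
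$$(r+1)\,S^C>N .$$

In particular, a transformer of size $N^{o(1)}$ that computes the same function as $\mathsf M$ can be $r$-compressible at length $n$ only if $r\ge N^{1-o(1)}$. The uncompressed cache has fewer than $N$ slots, so the exponent is optimal.

The proof uses very little about transformers. It rules out every deterministic polynomial-time reader whose description, summary and workspace total at most $N/\log^C N$ bits. The summary could be a recurrent state, an adapter or text, and the reader may reason before answering.

The quantifier over users is essential. A single fixed random document has zero entropy and is trivially incompressible. In Theorem 3.1, the same one-bit summary is valid whatever anyone says to the model.

**Motivating example: satisfiability from an irrelevant context.** A simple conditional example shows how a cache can be needed without holding any information about the context.

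**Proposition 3.2.** Assume the nonuniform strong exponential time hypothesis, and let $\varepsilon>0$. There is a family of constant-depth transformers of size $\mathrm{polylog}\,N$ computing functions with $I_f(n)=0$, where $n=N-\mathrm{polylog}\,N$. Every family of size $N^{o(1)}$ that computes these functions needs $N^{1-\varepsilon}$ slots at length $n$ for infinitely many $N$.

*Proof sketch.* Each position reads its own index as a truth assignment, and its key lists the clauses that assignment violates. The suffix describes a formula, and one head selects the best assignment. The context tokens are never used. A short cache in any implementation would give a small circuit for satisfiability. See Appendix A.2. ∎

The obstacle disappears when the feedforward networks are free.

**Proposition 3.3.** Suppose a rounded transformer of depth $L$ and size $S$ computes a Boolean function $f$, and let $c\ge0$. Then $f$ is computed by a rounded transformer of depth $O(L)$ and residual width $O(c)+S^{O(1)}$, with unrestricted feedforward width, that is $1$-compressible at every $n$ with $I_f(n)\le c$.

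The next theorem determines when this conversion can be made efficient. Here $\mathsf{TC}^0$ denotes nonuniform threshold circuits of constant depth and polynomial size.

**Theorem 3.4.** For rounded transformers and Boolean functions, the following are equivalent.

1. $\mathsf{NEXP}\subseteq\mathsf{TC}^0$.
2. For every $L$ there are $L'$ and $C$ such that, for every $c\ge0$, every $f$ computed in depth $L$ and size $S$ has an implementation of depth $L'$ and size $(S+c)^C$ that is $1$-compressible at every $n$ with $I_f(n)\le c$.
3. The same holds for $c=1$ alone, with $(S+1)^C$ slots allowed in place of one.

Both results are proved in Appendix A.4. We do not decide statement 1, which is widely conjectured to be false. The theorem shows that a superpolynomial separation for worst-case contexts is the same problem as refuting it. Theorem 3.1 needs no such hypothesis because it uses the model's own sampling.

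## 4 Building the Dialogue

**A canonical hard table.** Most tables of length $t$ cannot be predicted by any program much shorter than $t$ that works in space $t$. Let $g$ be the lexicographically first such table. Its definition takes only $O(\log t)$ bits. However, a small transformer with a short cache is itself a short program, so it cannot predict $g$.

**Certification.** The user states a table and proves interactively that it is $g$. The model's sampled tokens serve as the verifier's coins. The claim has only two quantifiers, which allows a proof of length $t\,\mathrm{polylog}\,t$.

**Execution.** The model writes out the verifier's computation, using attention to read earlier steps. If the proof is accepted, it answers queries by looking them up. Otherwise it answers $0$.

Two variations are proved in Appendix A.3. The first removes the interaction.

**Theorem 4.1.** There is an infinite family of constant-depth transformers of size $\mathrm{polylog}\,N$, with schedules in which the user writes only an initial prompt, and tables $g$, such that:

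1. Part 1 of Theorem 3.1 holds with probability $1-N^{-\omega(1)}$.
2. For every $C$ and infinitely many $N$, no transformer of size $\log^CN$ with $\log^CN$ slots is within $2/5$ of $g$ on all queries.

The second covers readers that are far larger than the context.

**Theorem 4.2.** Assume that some language in $\mathsf{DSPACE}(O(m))$ requires SAT-oracle circuits of size $2^{\Omega(m)}$ for all large $m$. For every $K$ there is $C$ such that, for all large $N$, there exist a constant-depth transformer $\mathsf M$ of size $\log^CN$, a schedule, and a set $Y$ of at most $N^C$ tables satisfying:

1. With probability $1-N^{-\omega(1)}$, every user obtains $\mathsf M_a\in Y\cup\{0\}$. Each $y\in Y$ is obtained by some user with that probability.
2. For every circuit $D$ of size $N^K$, some $y\in Y$ has no summary $s$ of $N/\log^CN$ bits with $D(s,b)=y_b$ on 51% of the queries.

Here the dialogue carries $O(\log N)$ bits. Even a reader with enough time to repeat the entire prefill saves only a polylogarithmic factor over keeping the text.

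## 5 Related Work

**Limits of cache compression.** Haris and Onak [5] prove space lower bounds through communication complexity. Haverbeck et al. determine minimax rates for compressing a given head [3] and show that approximating attention stays hard after preprocessing [7]. To our knowledge, earlier bounds on cache size either fix the representation or count information. Our bounds allow the representation to change and exceed the information exponentially. They show that the positive results of [4, 6] do not extend to bounded readers.

**Transformers as computers.** Our basic lemmas adapt known simulations of transformers by threshold circuits [8] and of Turing machines by chain of thought [9, 10]. Pfau et al. [11] observed that meaningless tokens can supply computation, which is the idea behind Proposition 3.2.

**Information versus efficient compression.** The distinction goes back to Yao [12] and Goldberg and Sipser [13]. Proofs of space [14] exploit it in the random-oracle model.

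**Sources of the techniques.** Choosing the first hard table is Kannan's device [15]. Lemma A.4 is in substance a special case of a theorem of Cook and Rothblum [16], and it rests on the sum-check protocol [17]. We prove it in the form we need. The case analysis for Theorem 4.1 follows Buhrman, Fortnow and Thierauf [18]. Theorem 3.4 uses the easy witness lemma [19, 20] and the standard census argument. The new contributions are the separations for KV caches, the one-slot simulation and the equivalence.

## 6 Conclusion

Training can remove incompressibility that comes from a poor representation, but it cannot always reach the information limit. A cache also holds data that the model is unable to recompute. We showed that this second role can force nearly one slot per token when a single bit of information is at stake. Whether a nearly linear gap can be proved unconditionally from a single prompt remains to be determined.

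## A Theory

### A.1 Transformers and programs

The initial state $x_i$ at position $i$ is an affine function of the token and the binary digits of $i$. Each layer performs
$$x_i\leftarrow x_i+\sum_hO_h\,\frac{\sum_{j\le i}e^{\langle Q_hx_i,K_hx_j\rangle}V_hx_j}{\sum_{j\le i}e^{\langle Q_hx_i,K_hx_j\rangle}},\qquad x_i\leftarrow x_i+W_2\,\mathrm{ReLU}(W_1x_i+b_1)+b_2 .$$
The output is a linear function of the last state.

A *rounded* transformer has weights in $2^{-S}\mathbb Z$ and a precision $p\le S$. It differs from an exact one in two places:

- Each hidden ReLU value is rounded down to $2^{-p}\mathbb Z$.
- Each coordinate of an attention average is replaced by a point of $2^{-p}\mathbb Z$ at distance at most $2^{-p}$.

Any such choice of points is a *legal run*. Guarantees must hold for all legal runs, so they do not depend on how softmax is evaluated.

We use the fact that comparison, iterated addition, iterated multiplication and division of binary integers are in $\mathsf{TC}^0$ [21].

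**Lemma A.1 (Evaluation).** Fix a transformer of size $S$ and depth $L$, and an $r$-slot cache. Its output on $k$-token suffixes can be computed to within $1/20$ (for some legal run, if it is rounded) by each of the following:

(a) a program of length $(r+1)S^{O(1)}$, using space $(r+k)S^{O(1)}$ and time $\mathrm{poly}(S,r,k)$;

(b) a Boolean circuit of size $k(r+k)S^{O(1)}$;

(c) a threshold circuit of depth $O(L)$ and size $\mathrm{poly}(S,r,k)$.

*Proof.* Attention takes convex combinations, so each layer increases magnitudes by a factor of at most $2^{O(S)}$. Since $L\le S$, all activations and logits are bounded by $2^{O(S^2)}$.

Changing each logit by at most $\delta$ changes the softmax weights by at most $2\delta$ in $\ell_1$. Hence an exact layer amplifies small errors in its inputs, weights and slots by at most $2^{O(S^2)}$, however many tokens there are. It therefore suffices to keep $O(S^3)$ bits of every number.

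To evaluate a softmax, subtract the largest logit, so that the denominator is at least $1$. To obtain $e^{-u}$ to $m$ bits for $u\ge0$, return $0$ if $u>m$ and otherwise sum $O(m)$ Taylor terms. There are at most $2^{S+1}$ summands in each average, so $m=O(S^3)$ suffices.

For a rounded transformer, compute each attention average to within $2^{-p-1}$ and round to the nearest grid point. Do everything else exactly. The result is a legal run.

Each suffix position performs $S^{O(1)}$ operations per visible entry. These form $O(L)$ stages, each in $\mathsf{TC}^0$. The three bounds follow. ∎

**Lemma A.2 (Primitives).** Suppose each position holds $s\ge\log N$ bits in its residual coordinates. The following operations take constant depth and polynomial size, in either arithmetic.

(a) Apply a constant-depth threshold circuit of polynomial size at each position.

(b) Given vectors $q_i,k_j\in\{-1,0,1\}^s$ computed in this way, copy to position $i$ the bits of the position $j\le i$ that maximizes $\langle q_i,k_j\rangle$. Ties go to the largest $j$.

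In a rounded transformer one can also:

(c) extract the binary digits of a head's output, if its magnitude is at most $2^s$ and $p\le s$.

*Proof.* Results are written to fresh coordinates.

(a) For an integer $u$, we have $[u\ge0]=\mathrm{ReLU}(u+1)-\mathrm{ReLU}(u)$.

(b) Use the logit $4((N+1)\langle q_i,k_j\rangle+j)$. These are distinct multiples of $4$, so all positions other than the best have total weight below $1/50$. Take $p\ge3$ in the rounded case. Each output coordinate $u$ is then within $1/4$ of the desired bit, which equals $\mathrm{ReLU}(2u-\frac12)-\mathrm{ReLU}(2u-\frac32)$.

(c) Let $u$ be the output and put $X=2^p(u+2^s)$, a nonnegative integer. A hidden unit with input $2^{-j}(u+2^s)$ takes the rounded value $2^{-p}\lfloor X/2^j\rfloor$. Digit $j$ of $X$ is $\lfloor X/2^j\rfloor-2\lfloor X/2^{j+1}\rfloor$. ∎

With $\pm1$ encodings, (b) finds the latest position that carries a given label. Copying the label as well reveals whether such a position exists. We call this a *lookup*. Several heads can perform lookups in parallel.

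**Lemma A.3 (Running a machine).** Fix a deterministic multitape machine $V$. Suppose that, with $O(\log N)$ bits of advice and an input $z\in\{0,1\}^\ell$, $\ell\ge1$, it halts within $T$ steps and leaves a table $V(z)\in\{0,1\}^{2^k}$ on a work tape. Unwritten cells count as $0$, and $k\le\log N$.

There is $w=O(\log N)$ such that the following holds whenever $n=N-k\ge\ell+wT$. There are strings $\mathrm{tr}(z)\in\{0,1\}^{n-\ell}$ and, for either $\theta\in\{0,\frac12\}$, a constant-depth transformer $\mathsf M$ of size $\mathrm{polylog}\,N$ such that:

(a) $\mathsf M$ outputs $\theta$ on inputs shorter than $\ell$, and a bit on all other inputs;

(b) on a proper prefix of $z\,\mathrm{tr}(z)$ of length at least $\ell$, it outputs the next token;

(c) for $|a|=n$, we have $\mathsf M_a=V(z)$ if $a=z\,\mathrm{tr}(z)$, and $\mathsf M_a=0$ if $a$ is not of this form.

*Proof.* Let $V$ idle after halting. The trace $\mathrm{tr}(z)$ consists of one $w$-bit record per step, cut off at position $n$. A record lists the new state, the new head positions, and the cell and symbol just written on each work tape. All index arithmetic below uses Lemma A.2(a).

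Each position first looks up the $w$ most recent tokens. The last position of each record then holds that entire record. It labels itself with the record's number and with the cells written.

To predict a bit of record $i$, look up record $i-1$, or use the initial state if $i=1$. This gives the state and the head positions. The scanned symbols are found as follows:

- the input symbol by a lookup into $z$;
- the advice symbol by a hard-wired circuit;
- each work symbol by a lookup of the latest complete record that wrote to that cell.

A local circuit now computes record $i$ and selects the required bit. This proves (b).

Each trace position also looks up the prediction made one position earlier, and raises a flag if its own token differs. By (b), some flag is raised exactly when the trace is wrong.

Position $N$ looks up its last $k$ tokens $b$, checks for a raised flag, and looks up the latest write to cell $b$ of the table. It outputs that bit if there is no flag, and $0$ otherwise. Positions $n,\dots,N-1$ output $0$, and positions below $\ell$ output $\theta$. ∎

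### A.2 Motivating example: satisfiability

The nonuniform strong exponential time hypothesis states that for every $\delta>0$ there is $\kappa$ such that $\kappa$-SAT on $m$ variables has no circuits of size $O(2^{(1-\delta)m})$.

*Proof of Proposition 3.2.* Choose $\kappa$ for $\delta=\varepsilon/2$. Let $k=m^{O(\kappa)}$ be the number of possible clauses, and identify a formula with its indicator vector $b\in\{0,1\}^k$. Put $n=2^m$ and $N=n+k$. Define $f(ab)=1$ if $|a|=n$, $|b|=k$ and $b$ is satisfiable. Let $f$ be $0$ on all other inputs. Then $I_f(n)=0$.

Position $j$ reads the low $m$ digits of $j$ as an assignment and computes the indicator vector $u_j$ of the clauses it violates. Position $N$ collects $b$ by lookups. By Lemma A.2(b) with query $-b$, it fetches a $u_j$ minimizing $\langle b,u_j\rangle$. It outputs $[\langle b,u_j\rangle=0]$. Every assignment occurs among the positions, so this computes $f$.

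Suppose implementations of size $N^{o(1)}$ had caches of $N^{1-\varepsilon}$ slots for all large $m$. Their compressed outputs are within $0.35$ of $f$. Lemma A.1(b) then gives circuits for $\kappa$-SAT of size $2^{(1-\varepsilon+o(1))m}$, a contradiction. ∎

### A.3 Incompressible dialogues

Let $t=2^k$. Call a family of sets $Y\subseteq\{0,1\}^t$ *certifiable* if
$$Y=\{y:\ \forall x\in\{0,1\}^{2t}\ \exists v\in\{0,1\}^t\ \ \varphi(y,x,v)=1\},$$
where a fixed deterministic machine computes $\varphi$ in space $O(t)$ and time $2^{O(k^2)}$.

**Lemma A.4 (Short interactive proofs).** For every certifiable $Y$ and all large $k$, there is a public-coin protocol with fixed message lengths, whose first message is $y$, such that:

- if $y\in Y$, the honest prover is accepted with probability at least $1-2^{-k^2}$;
- if $y\notin Y$, every prover is accepted with probability at most $2^{-k^2}$;
- a multitape machine reads the transcript and reaches the verdict in time $t\,k^{O(1)}$;
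- given $y$, the honest prover uses space $t^{O(1)}$.

*Proof.* We use fields $\mathrm{GF}(2^e)$ with $e$ of the form $2\cdot3^j$, represented by the standard irreducible polynomial $X^{e}+X^{e/2}+1$. Bit strings in exponents are read as integers.

**Step 1: replacing the quantifiers by sums.** Choose $e$ with $4t\le e<12t$. After receiving $y$, the verifier sends a uniform $\alpha\in\mathrm{GF}(2^e)$. Define polynomials over $\mathrm{GF}(2)$ by
$$P_x(Z)=\sum_v\varphi(y,x,v)Z^v,\qquad Q(Z)=\sum_x[P_x\equiv0]\,Z^x .$$
Then $y\in Y$ exactly when $Q\equiv0$. The nonzero polynomials among $Q$ and the $P_x$ have at most $2^{2t}+2^{3t}$ roots in total. So, except with probability $2^{1-t}$, the bit
$$\beta=\Big[\ \sum_x[P_x(\alpha)=0]\,\alpha^x=0\ \Big]$$
equals $[y\in Y]$.

**Step 2: expressing $\beta$ as a parity of paths.** Suppose a nondeterministic procedure has $\psi(v)$ accepting paths on input $v$. Build a new procedure that does one of two things for each $i=1,\dots,e$ in turn:

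- skip this $i$; or
- guess $v$, check that bit $i$ of $\alpha^v$ is $1$, run the old procedure on $v$, and continue only if both succeed.

It accepts after the last $i$. Its number of accepting paths is
$$\prod_{i=1}^e\Big(1+\sum_v\mathrm{bit}_i(\alpha^v)\,\psi(v)\Big).$$
Addition in the field is bitwise, so this number is odd exactly when $\sum_v\psi(v)\alpha^v=0$. The procedure reuses its space for each $i$. Computing $\alpha^v$ takes space $O(t)$ and time $t^{O(1)}$.

Apply this construction first over $v$ and then over $x$. We obtain a nondeterministic machine with input $(y,\alpha)$ whose number of accepting paths has parity $\beta$. It uses space $O(t)$ and time $2^{O(k^2)}$.

Convert it to a one-tape machine that makes the same guesses. On acceptance it erases its tape and loops in one fixed configuration. On rejection it has no move. Let $2^\lambda$ bound the time to reach either outcome, where $\lambda=O(k^2)$.

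Encode configurations by $\sigma=O(t)$ bits, using a constant number per cell for the symbol and the possible head state. Each move rewrites two adjacent cells by one of finitely many rules. Let $A$ be the matrix over $\mathrm{GF}(2)$ that counts these rewrites between $\sigma$-bit strings. Then $\beta$ is the (start, accept) entry of $A^{2^\lambda}$.

**Step 3: verifying the matrix power.** Let $F=\mathrm{GF}(2^{e'})$ with $2k^2\le e'<6k^2$. Let $A_j:F^{2\sigma}\to F$ be the multilinear extension of $A^{2^j}$. Then
$$A_{j+1}(u,v)=\sum_{z\in\{0,1\}^\sigma}A_j(u,z)\,A_j(z,v),$$
because both sides are multilinear and they agree on Boolean points.

The protocol starts from the claim $A_\lambda(\text{start},\text{accept})=1$. It reduces a claim $A_{j+1}(u,v)=c$ to a claim about $A_j$ in two stages.

1. For $i=1,\dots,\sigma$, the prover sends a polynomial $h_i$ of degree at most $2$. It should be the sum above with $z_1,\dots,z_{i-1}$ set to $\zeta_1,\dots,\zeta_{i-1}$ and $z_i$ left free. The verifier checks $h_i(0)+h_i(1)=c$, draws $\zeta_i\in F$, and sets $c=h_i(\zeta_i)$. The resulting claim is $A_j(u,\zeta)A_j(\zeta,v)=c$.
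2. Let $\gamma$ be the line with $\gamma(0)=(u,\zeta)$ and $\gamma(1)=(\zeta,v)$. The prover sends a polynomial $h$ of degree at most $2\sigma$, which should be $A_j\circ\gamma$. The verifier checks $h(0)h(1)=c$ and draws $\xi\in F$. The new claim is $A_j(\gamma(\xi))=h(\xi)$.

Honest messages preserve true claims. If a claim is false, any polynomial that passes the check differs from the correct one. The two agree at the random point with probability at most the degree bound divided by $|F|$. Hence a false initial claim becomes true with probability at most $4\sigma\lambda/|F|$.

The verifier checks the final claim directly. Write $u_i$ for the block of $u$ belonging to cell $i$, and let $\mathrm{eq}(a,b)=\prod_l(1+a_l+b_l)$. Then
$$A_0(u,v)=\sum_i\ \sum_{\text{rules }\rho\to\rho'}\mathrm{eq}(u_iu_{i+1},\rho)\,\mathrm{eq}(v_iv_{i+1},\rho')\prod_{l\ne i,i+1}\mathrm{eq}(u_l,v_l).$$
Prefix and suffix products evaluate this in $O(\sigma)$ field operations.

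**Costs.** The total error is at most $2^{1-t}+4\sigma\lambda2^{-2k^2}\le2^{-k^2}$. The verifier only copies $y$ and $\alpha$ into the start configuration and performs $O(\sigma\lambda)$ operations in $F$. All operands are reached by sequential scans, so its time is $t\,k^{O(1)}$. The prover evaluates $A_j$ by a recursion of depth $j$ and finds its polynomials by interpolation, in space $t^{O(1)}$. ∎

**Lemma A.5 (From proofs to dialogues).** For every certifiable $Y$ there is $C_0$ such that the following holds for all large $N$. Let $k$ be maximal with $2^k\le N/\log^{C_0}N$. There are a constant-depth transformer $\mathsf M$ of size $\mathrm{polylog}\,N$ and a schedule under which every user obtains $\mathsf M_a\in Y\cup\{0\}$ with probability at least $1-2^{-k^2}$. Each $y\in Y$ is obtained by some user with at least that probability.

*Proof.* Let $V$ read a transcript $z$ of Lemma A.4 and output $y$ if the verifier accepts, and the zero table otherwise. The numerical parameters of the protocol are its advice. Both $\ell=|z|$ and $T$ are at most $t\,k^{O(1)}$, so Lemma A.3 applies once $C_0$ is large enough. Take $\theta=\frac12$.

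Assign the prover's messages to the user. Assign the coins and the trace to the model. By Lemma A.3(a), the coins are independent and uniform, so every user is a prover in the protocol. By (b), the trace is correct. By (c), $\mathsf M_a=V(z)$. The claim now follows from Lemma A.4. ∎

**Proof of Theorem 3.1.** Fix a universal machine $U$ with constant-factor overhead in space and polynomial overhead in time. Call a program *short* if it has at most $t/10^4$ bits. A short program $v$ *predicts* $y\in\{0,1\}^t$ if, for at least $0.51t$ strings $b\in\{0,1\}^k$, the computation $U(v,b)$ outputs $y_b$ within space $t$ and time $2^{k^2}$.

By Hoeffding's inequality, one program predicts at most a fraction $e^{-t/5000}$ of all tables. There are fewer than $2^{1+t/10^4}$ short programs. So for large $t$ some table is not predicted. Let $g$ be the lexicographically first one.

Encode short programs by $t$-bit strings, and let all other strings predict nothing. Then $y=g$ exactly when
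$$\forall(x,v')\ \exists v:\quad v'\text{ does not predict }y,\ \text{ and }\ (x<y\Rightarrow v\text{ predicts }x).$$
The inner condition can be checked in space $O(t)$ and time $2^{O(k^2)}$. Hence $\{g\}$ is certifiable. Lemma A.5 gives part 1, since $k\ge\frac12\log N$ for large $N$.

For part 2, apply Lemma A.1(a) to the given transformer and cache, and compare the result with $\frac12$. This program outputs $g_b$ on at least 51% of the queries. Since $k\le S$, its length and its space on $U$ are at most $(r+1)S^{C_1}$, for an absolute constant $C_1$. Its time is polynomial in that bound.

Take $C\ge C_0+C_1+1$ and suppose $(r+1)S^C\le N$. We have $N\le2t\log^{C_0}N\le2tS^{C_0}$. Therefore, for large $N$,
$$(r+1)S^{C_1}\le 2t/S\le t/10^4 .$$
The program is thus short, uses space at most $t$, and runs in time $t^{O(1)}\le2^{k^2}$. So it predicts $g$, which is a contradiction. ∎

**Proof of Theorem 4.1.** We distinguish two cases.

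*Case 1: $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.* Let $V$ ignore a one-bit prompt and write the truth table $g$ of the quantified Boolean formula problem on $k$-bit inputs. This takes time $2^{O(k)}$. Apply Lemma A.3 with $N=2^{O(k)}$ and let the model write the trace. Every dialogue has $\mathsf M_a=g$. If part 2 failed, Lemma A.1(b) would give polynomial-size circuits for a $\mathsf{PSPACE}$-complete problem.

*Case 2: $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.* Let $g$ be the table of Theorem 3.1. Both $g$ and the honest prover's later messages are computable in space $t^{O(1)}$. So a circuit of size $t^{O(1)}$ computes that prover's next bit from the transcript so far.

Let $z$ consist of a prompt describing a circuit of this size, followed by coins sampled by the model. The machine $V$ runs the protocol with that circuit as the prover, revealing the coins round by round. It outputs the claimed table on acceptance. It outputs the zero table on rejection or if the prompt is malformed.

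The prompt is fixed before the coins are drawn, so Lemma A.4 applies to every prompt. Lemma A.3 then gives part 1 with $N=t^{O(1)}$. A transformer of polylogarithmic size with polylogarithmically many slots yields a short program, as in the previous proof, so it cannot predict $g$. This gives part 2. ∎

**Proof of Theorem 4.2.** We use the following consequence of the relativized and space-efficient hardness-versus-randomness theorems of [22]. Under our assumption, for every $d$ there is a generator $G:\{0,1\}^{O(\log t)}\to\{0,1\}^t$, computable in space $O(\log t)$, that fools SAT-oracle circuits of size $t^d$ with error $1/10$.

Choose $d$ large in terms of $K$, and let $Y$ be the range of $G$. Membership is decided by trying all seeds, so $Y$ is certifiable. Lemma A.5 gives part 1.

Choose $C$ large enough that $N/\log^CN\le t/10^4$. Given $D$, consider the test that accepts $y$ if some summary $s$ of this length makes $D(s,\cdot)$ agree with $y$ on 51% of the queries. This is a SAT-oracle circuit of size $t^{O(K)}\le t^d$. By the count in the proof of Theorem 3.1, it accepts a uniform table with probability $o(1)$. It therefore rejects some output of $G$, which proves part 2. ∎

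### A.4 Worst-case contexts

Let $\mathsf M$ be a rounded transformer of depth $L$, size $S$ and precision $p$ that computes a Boolean function $f$. The algorithm of Lemma A.1 fixes one legal run on each context $a$. For a head with context keys $k_j$ and values $v_j$ in that run, define its *response* to a query $q$ by
$$\lambda(q)=\ln\sum_je^{\langle q,k_j\rangle},\qquad \mu(q)=e^{-\lambda(q)}\sum_je^{\langle q,k_j\rangle}v_j .$$

A *responder* is a Boolean function that takes a name $\pi$ of a context, a head and a query. It returns that context's response to $p'=O(S^2)$ binary places, with a sufficiently large implied constant. The name $0$ is reserved, and on it the responder returns zeros.

**Lemma A.6 (One-slot simulation).** Given a responder, there is a rounded transformer $\mathsf M'$ that computes $f$ and has the following property. For every named context $a$, some one-slot cache $\mathcal C$ satisfies $\mathsf M'_{\mathcal C}(b)=f(ab)$ for all $b$.

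Apart from one call to the responder per head of $\mathsf M$, the model $\mathsf M'$ has depth $O(L)$, residual width $O(|\pi|)+S^{O(1)}$ and size $(|\pi|+S)^{O(1)}$. Calls for heads in the same layer run in parallel.

*Proof.* One head loads the name. Its query is $1$, and real tokens have key $0$ and value $0$. Its slot has key $\lceil\ln N\rceil+4$ and value $\pi$. After the clean-up of Lemma A.2(b), every position holds $\pi$ in a compressed run and $0$ in an uncompressed run.

Each position stores the state of $\mathsf M$ in binary. The linear maps and feedforward networks of $\mathsf M$ are simulated exactly by Lemma A.2(a).

To simulate a head, each position computes its $q,k,v$ and obtains $\lambda(q),\mu(q)$ from the responder. The corresponding head of $\mathsf M'$ uses
$$\text{query }(q,\lambda(q)),\qquad\text{key }(k,0),\qquad\text{value }(v,0),$$
which are linear in the stored bits. Its single slot has key $(0,1)$ and value $(0,1)$.

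Let $Z=\sum_je^{\langle q,k_j\rangle}$, summed over the visible suffix tokens. In a compressed run the head returns $(o,\omega)$, where
$$o=\frac{\sum_je^{\langle q,k_j\rangle}v_j}{e^{\lambda}+Z},\qquad\omega=\frac{e^\lambda}{e^\lambda+Z}.$$
Thus $o+\omega\mu$ is the attention average of $\mathsf M$ over the named context together with the suffix. In an uncompressed run there is no slot and $\mu=0$, so the same formula gives the average over the actual input.

Give $\mathsf M'$ precision $p'$. It extracts the digits of $(o,\omega)$ by Lemma A.2(c) and computes $o+\omega\mu$. Values are bounded by $2^{O(S^2)}$, so the total error is at most $2^{O(S^2)-p'}\le2^{-p-1}$. Rounding to the nearest point of $2^{-p}\mathbb Z$ is then a legal choice for $\mathsf M$.

By induction on the layers, every legal run of $\mathsf M'$ simulates a legal run of $\mathsf M$. Finally, $\mathsf M'$ compares the simulated output with $\frac12$. ∎

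**Proof of Proposition 3.3.** For each $n$ with $I_f(n)\le c$, choose one context for each continuation function. Name these contexts by nonzero strings of $c+O(\log N)$ bits. A single feedforward layer, with one hidden unit per input pattern, computes the responder. Apply Lemma A.6, and compress each context to the cache of the chosen context with the same continuation function. ∎

For the last proof we need the easy witness lemma [19, 20]. It states that if $\mathsf{NEXP}\subseteq\mathsf{P/poly}$, then for every exponential-time verifier, every input that has a witness has one that is the truth table of a circuit of size polynomial in the input length.

**Proof of Theorem 3.4.** *$1\Rightarrow2$.* Consider a verifier with input $(\mathsf M,N,n,K,1^{S+c})$, where $K\le2^c$. A witness lists $K$ contexts of length $n$ and, for each pair, a suffix on which their thresholded outputs differ. Outputs are computed by the fixed run of Lemma A.1. Since $N\le2^S$, verification takes exponential time.

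Suppose $I_f(n)\le c$, and let $K$ be the exact number of continuation functions at length $n$. Then a witness exists, and every witness contains a context for each continuation function. By the easy witness lemma, some witness is described by a circuit of size $(S+c)^{O(1)}$.

So every continuation function is realized by a context with a name $\pi$ of $(S+c)^{O(1)}$ bits. The name consists of that circuit, the length $n$, and the context's index in the list.

Given $\mathsf M$, $N$, $\pi$, a head and a query, one algorithm can expand the context, run $\mathsf M$ on it, and compute the response in exponential time. The bits of its output form a single language in $\mathsf{EXP}$. By statement 1, the responder therefore has threshold circuits of size $(S+c)^{O(1)}$, whose depth is an absolute constant. Lemmas A.2(a) and A.6 give statement 2.

*$2\Rightarrow3$.* This is immediate.

*$3\Rightarrow1$.* By padding, it suffices to treat a language $B\in\mathsf{NTIME}(2^k)$. Give $V$ the advice $k$ and $K=|B\cap\{0,1\}^k|$. Its input $z$ contains a table $y\in\{0,1\}^{2^k}$ and one witness field for each $b\in\{0,1\}^k$.

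The machine outputs $y$ if $y$ has exactly $K$ ones and each of them comes with a valid witness. Otherwise it outputs the zero table. Only the characteristic table of $B$ can pass this test, and it passes for some $z$.

Lemma A.3, with $\theta=0$ and $N=2^{O(k)}$, gives a constant-depth transformer of size $k^{O(1)}$. Its function $f$ is Boolean and has $I_f(n)\le1$. Statement 3 provides a constant-depth implementation of size $k^{O(1)}$ that is $k^{O(1)}$-compressible at length $n$.

Fix the cache of a context that passes the test. Lemma A.1(c) turns it into a polynomial-size, constant-depth threshold circuit for $B$ on $k$-bit inputs. ∎

## B Limitations

- The tasks are constructed and the bounds are asymptotic. They rule out a general guarantee for compression-aware training and are consistent with its measured gains on natural text.
- Theorem 3.1 concerns models smaller than the context. Our result for larger models is conditional.
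- The one-bit summary is valid at the end of the dialogue, not during it. The user who elicits $g$ is not known to be efficient.
- Unlike [4], we bound the magnitude of cache entries, although only exponentially, and we do not provide arbitrary positional embeddings for free.
- Proposition 3.3 and the implication $1\Rightarrow2$ of Theorem 3.4 use rounding to read binary digits. We do not claim them for exact real arithmetic.
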